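# Quantile Independence in Roy Models with Positively Dependent Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which kinds of treatment selection can a Roy model generate when potential outcomes are positively dependent? Masten and Poirier (2022) state that regression dependence makes selection monotonic, and so excludes quantile and mean independence unless full independence holds. We show that this fails for positive dependence, and we find the restrictions that do hold. We assume that observed outcomes have positive continuous densities on a common interval. We characterize the latent propensity scores consistent with the data under positive regression dependence (allowing ties) and under affiliation (given a tail condition). We then derive sharp bounds under affiliation and quantile independence. When treated outcomes strictly dominate untreated ones, $K$ equally spaced quantile conditions bound the median effect on the treated to within order $1/K$, for even $K$. Adding Roy selection and regression dependence cannot improve this order. Adding Roy selection and affiliation improves it to exactly $1/K^2$, with an explicit constant that total positivity of all orders does not reduce.

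## 1 Introduction

An exogeneity assumption restricts how units select into treatment. Masten and Poirier (2022), henceforth MP, describe these restrictions through the latent propensity score $p(y)=\mathbb P(X=1\mid Y_0=y)$. They prove that quantile independence and mean independence each force $p$ to be constant or non-monotonic. They also derive sharp treatment effect bounds under quantile independence.

To judge whether non-monotonic selection is plausible, MP turn to the Roy model. Their section 6 (in the arXiv version) states that $p$ is monotonic whenever $Y_1$ is regression dependent on $Y_0$. They therefore read evidence of strong positive dependence as evidence against quantile and mean independence. In section 2 we give a counterexample. It leaves MP's theorems intact, but it raises two questions. What does positive dependence imply about selection? And, since it can be combined with quantile independence, how far can it improve MP's bounds?

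Section 3 answers the first question, for data with positive continuous densities on a common interval. If ties are allowed, positive regression dependence is characterized by a family of inequalities on averages of $p$. Under a tail condition, affiliation is characterized by the positivity of one explicit function and the monotonicity of another. Without any tail condition, and apart from a boundary case, affiliation never refutes a compact set of quantile conditions that the Roy model allows. The same holds for mean independence.

Section 4 answers the second question. We derive sharp bounds under Roy selection, affiliation, and any compact set of quantile conditions at which the treated distribution strictly dominates the untreated one. We then take $K$ equally spaced conditions, with strict dominance everywhere. At quantiles midway between grid points, the identified set has width of order $1/K$ under regression dependence, as it does with no selection model. Under affiliation its width is of order $1/K^2$.

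The Roy model is a competing risks model with the outcome axis reversed. Without dependence restrictions, Peterson (1976) gave pointwise bounds on the marginals. Bedford and Meilijson (1997) and Mourifié, Henry, and Méango (2020) gave functional characterizations. Slud and Rubinstein (1983) indexed the marginal by a hazard ratio, and formula (4) below is theirs in different notation. What we add is the condition on that ratio which corresponds to affiliation. The case of constant $p$ is Cooke's (1993) random signs censoring. For that case, our construction restricted to the treated is the repair alert model of Lindqvist, Støve, and Langseth (2006). Frandsen and Lefgren (2021) and Sakaguchi (2026) use positive dependence to bound joint distributions whose marginals are identified. Here the marginal is the unknown. We know of no earlier characterization of its identified set in the Roy model under either of our dependence conditions.

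## 2 Selection in the Roy Model

### 2.1 The Model

We observe $X\in\{0,1\}$ and $Y=XY_1+(1-X)Y_0$. Let $p_x=\mathbb P(X=x)$, and let $F_x$ be the cdf of the *observed* outcome given $X=x$.

**Assumption A1.** For $x=0,1$, $p_x>0$ and $F_x$ has a density $f_x$ that is positive and continuous on $I=(\underline y,\overline y)$ and zero elsewhere. The interval $I$ may be unbounded.

Write $g_x=p_xf_x$, and let $G=p_0F_0+p_1F_1$ be the cdf of $Y$.

**Definition 1.** A *Roy structure* is a distribution of $(Y_0,Y_1,X)$ on $I^2\times\{0,1\}$ that reproduces the distribution of $(Y,X)$ and satisfies two conditions:

1. $X=1$ if $Y_1>Y_0$, and $X=0$ if $Y_1<Y_0$.
2. $Y_0$ has a density, and $0<p<1$ almost everywhere.

It is *tie-free* if $\mathbb P(Y_0=Y_1)=0$, in which case $X=\mathbb 1(Y_1>Y_0)$.

**Definition 2.** A Roy structure is

1. *regression dependent* if $\mathbb P(Y_1>t\mid Y_0=y)$ is nondecreasing in $y$ for every $t$;
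2. *affiliated* if $(Y_0,Y_1)$ has a density $f>0$ on $I^2$ with $f(y,t)f(y',t')\ge f(y,t')f(y',t)$ whenever $y<y'$ and $t<t'$;
3. *totally positive* if it is affiliated and $\det[f(y_i,t_j)]\ge0$ for all $m$ and all $y_1<\dots<y_m$ and $t_1<\dots<t_m$.

Each property implies the preceding one. Affiliated structures are tie-free.

Call a measurable $p:I\to(0,1)$ a *candidate score* if $\int g_0\,p/(1-p)=p_1$. The score of any Roy structure is a candidate. It determines

$$
f_p=\frac{g_0}{1-p},\qquad H_p(y)=\frac1{p_1}\int_{\underline y}^y p\,f_p,\qquad D_p=p_1(H_p-F_1).
$$

Here $f_p$ is the density of $Y_0$, $H_p$ is the counterfactual cdf of $Y_0$ given $X=1$, and $D_p(y)=\mathbb P(Y_0\le y<Y_1)$. The quantile and average treatment effects for the treated are

$$
\mathrm{QTT}(q)=F_1^{-1}(q)-H_p^{-1}(q),\qquad \mathrm{ATT}=\frac1{p_1}\int_I D_p .
$$

Following MP, $Y_0$ is *$\mathcal T$-independent* of $X$ if $H_p=F_0$ on the set $\mathcal T$. Equivalently, $D_p=D^*$ on $\mathcal T$, where

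$$
D^*=p_1(F_0-F_1)=\frac{p_1}{p_0}(G-F_1).
$$

### 2.2 A Counterexample

Let $S(t\mid y)=\mathbb P(Y_1>t\mid Y_0=y)$. Without ties, $p(y)=S(y\mid y)$. Under negative regression dependence $S$ decreases in both arguments, so $p$ is monotonic, as MP state. Under positive dependence the two arguments work in opposite directions.

For example, let $Y_0$ and $U$ be independent standard normal variables, and let

$$
Y_1=Y_0+\sigma\{\cos(\omega Y_0)-U\},\qquad \sigma,\omega>0,\quad \sigma\omega\le1 .
$$

Given $Y_0=y$, $Y_1$ is normal with constant variance and a mean that increases in $y$. The pair is therefore affiliated. The score $p(y)=\Phi(\cos\omega y)$ changes direction infinitely often. It is even, so $Y_0$ is both median independent and mean independent of $X$. The correlation of $Y_0$ and $Y_1$ tends to one as $\sigma\to0$.

## 3 Characterizing Latent Propensity Scores

We now fix the distribution of the data and ask which scores can occur. All proofs are in the appendix.

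### 3.1 Regression Dependence

**Theorem 1.** Suppose A1 holds, and let $p$ be a candidate score.

1. $p$ is the score of a regression dependent Roy structure, possibly with ties, if and only if $D_p\ge0$ and, for almost every $t$ and all $s<t$,
$$
\int_s^t\big(p(y)-p(t)\big)_+f_p(y)\,dy\ \le\ \mathbb P(s<Y\le t,\ X=1). \tag{1}
$$
2. Suppose $D_p>0$ on $I$ and $p$ is continuous almost everywhere. Suppose that, for some $\varepsilon\in(0,1)$, inequality (1) holds for all $s<t$ with its right side multiplied by $1-\varepsilon$. Then the structure can be chosen tie-free.

Condition (1) limits how far $p$ can fall below its earlier values. It allows the fall to be abrupt.

### 3.2 Affiliation

For a candidate score $p$, define

$$
C_p=G-\frac{1-p}{p}\,D_p . \tag{2}
$$

The relevant condition is

$$
D_p>0\text{ on }I,\quad\text{and }C_p\text{ is almost everywhere equal to a nondecreasing function.} \tag{3}
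$$

Let $\mathcal C$ be the set of nondecreasing, right-continuous functions $C$ with $0\le C<G$ on $I$. Call $C\in\mathcal C$ *proper* if $\int g_x/(G-C)$ diverges at $\underline y$ for both $x=0$ and $x=1$. Fix any $y^\circ\in I$, and define

$$
k_C=\frac{g_0}{G-C},\qquad B_x(y)=\exp\int_{y^\circ}^y\frac{g_x}{G-C},\qquad D^C(y)=\int_y^{\overline y}e^{-\int_y^tk_C}\,g_1(t)\,dt. \tag{4}
$$

**Theorem 2.** Suppose A1 holds.

1. The score of every affiliated Roy structure satisfies (3).
2. If a candidate score satisfies (3), then $C_p$ has a version $C\in\mathcal C$, and
$$
D_p=D^C,\qquad \frac{p}{1-p}=\frac{D^C}{G-C}\quad\text{a.e.} \tag{5}
$$
3. For every proper $C\in\mathcal C$, the density
$$
f(y,t)=B_0'(y)\,B_1'(t)\,\varphi(\max\{y,t\}),\qquad \varphi=\frac{G-C}{B_0B_1}, \tag{6}
$$
defines a totally positive Roy structure whose score satisfies (5).

In particular, suppose $\int g_x/G$ diverges at $\underline y$ for $x=0,1$. Then a candidate score belongs to an affiliated Roy structure if and only if it satisfies (3).

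This tail condition involves only observables. It holds if $\mathbb P(X=1\mid Y=y)$ stays away from $0$ and $1$ near $\underline y$. None of our later results requires it.

For continuously differentiable $p$ with $D_p>0$, condition (3) reads

$$
-\frac{p'(y)}{p(y)}\ \le\ \frac{f_1(y)}{H_p(y)-F_1(y)} . \tag{7}
$$

So affiliation bounds the *rate* at which $p$ can fall. The bound is tighter where treatment shifts the distribution more.

### 3.3 Quantile and Mean Independence

**Theorem 3.** Suppose A1 holds.

1. Let $\mathcal T\subset I$ be nonempty and compact. If some Roy structure satisfies $\mathcal T$-independence, then $F_1\le F_0$ on $\mathcal T$. Conversely, if $F_1<F_0$ on $\mathcal T$, then $\mathcal T$-independence holds in some totally positive Roy structure with a nonconstant score.
2. Let $\mathbb E|Y|<\infty$. If $Y_0$ is mean independent of $X$ in some tie-free Roy structure, then $\mathbb E(Y\mid X=1)>\mathbb E(Y\mid X=0)$. Conversely, under this inequality, mean independence holds in some totally positive Roy structure.

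Thus the example of section 2.2 does not depend on a special distribution of the data.

## 4 The Identifying Power of Quantile Independence

### 4.1 Sharp Bounds under Affiliation

Let $\mathcal T\subset I$ be nonempty and compact, with $F_1<F_0$ on $\mathcal T$. A *gap* is a component $J=(a,b)$ of $I\setminus\mathcal T$. The *first gap* is the one with $a=\underline y$.

For a constant $c\ge0$ write $k_c=g_0/(G-c)$. For $r\in\mathcal T\cup\{\overline y\}$ and $c<G(\min\{y,r\})$, define

$$
Z_c(y;r)=D^*(r)\,e^{-\int_y^rk_c}+\int_y^re^{-\int_y^tk_c}\,g_1(t)\,dt .
$$

The integrals are oriented, and $D^*(\overline y)=0$. If $y<r$ and $c\ge G(y)$, set $Z_c(y;r)=0$.

For the first gap let $c_J=0$. For any other gap let $c_J\in[0,G(a))$ solve

$$
Z_c(a;b)=D^*(a).
$$

Lemma 2 in the appendix shows that there is exactly one solution. Let $C^{\mathcal T}$ equal $c_J$ on $[a,b)\cap I$ for each gap, and equal $F_1$ at all remaining points. For each gap put

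$$
\alpha_J=C^{\mathcal T}(a-),\qquad \beta_J=C^{\mathcal T}(b),
$$

with $\beta_J=1$ if $b=\overline y$. When $\mathcal T$ is finite, these are the constants of the neighboring gaps. For $y\in J$ define

$$
\overline D(y)=Z_{c_J}(y;b),\qquad \underline D(y)=\max\{Z_{\alpha_J}(y;a),\ Z_{\beta_J}(y;b)\},
$$

omitting the $\alpha_J$ term in the first gap. On $\mathcal T$ let $\overline D=\underline D=D^*$. Finally, let $\overline H=F_1+\overline D/p_1$ and $\underline H=F_1+\underline D/p_1$.

**Theorem 4.** Suppose A1 holds, $\mathcal T\subset I$ is nonempty and compact, and $F_1<F_0$ on $\mathcal T$. Over all affiliated Roy structures satisfying $\mathcal T$-independence:

1. The infimum and supremum of $H_p(y)$ are $\underline H(y)$ and $\overline H(y)$.
2. The infimum and supremum of $\mathrm{QTT}(q)$ are
$$
F_1^{-1}(q)-\sup\{y:\underline H(y)<q\}\quad\text{and}\quad F_1^{-1}(q)-\inf\{y:\overline H(y)>q\}.
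$$
3. The supremum of the ATT is $\int_I(\overline H-F_1)$.

The same statements hold over totally positive structures.

### 4.2 Many Quantile Conditions

Now impose quantile independence at the $K=n-1$ indices $j/n$. That is, let

$$
\mathcal T_n=\{F_0^{-1}(j/n):1\le j\le n-1\}.
$$

Fix $q\in(0,1)$. Let $y_q=F_0^{-1}(q)$ and $\delta_n=\min_j|q-j/n|$. The *width* for a class of structures is the supremum minus the infimum of $\mathrm{QTT}(q)$ over the members that satisfy $\mathcal T_n$-independence.

Quantile independence alone places $H_p^{-1}(q)$ between adjacent points of $\mathcal T_n$, as in MP's proposition 2 and in Masten and Poirier (2016). Every width is therefore at most $(1+o(1))/(nf_0(y_q))$. The next result shows how far this can be improved.

**Theorem 5.** Suppose A1 holds and $F_1<F_0$ on $I$.

1. There is a $\kappa>0$, depending only on $q$ and the data distribution, such that the width for tie-free regression dependent Roy structures is at least $\kappa\delta_n$ for all large $n$.
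2. The widths for affiliated and for totally positive Roy structures both equal
$$
\frac{f_1(y_q)}{p_0\,f_0(y_q)^2\,\{q-F_1(y_q)\}}\cdot\frac{\delta_n}{n}+o(n^{-2}).
$$

For the median with $n$ odd, $\delta_n=1/(2n)$, so the two orders are exactly $1/n$ and $1/n^2$. For example, let $p_1=1/2$, $F_0(y)=y$, and $F_1(y)=y^2$ on $(0,1)$. The width is $1/n$ under quantile independence alone. It is $(4+o(1))/n^2$ once Roy selection and affiliation are added.

MP's average value characterization explains the difference. Quantile independence requires $p$ to average to $p_1$ on each gap. Regression dependence permits oscillations of fixed amplitude within arbitrarily short gaps. Under affiliation, (7) lets $p$ fall by only $O(1/n)$ across each gap near $y_q$. The average value constraints then keep $p$ within $O(1/n)$ of $p_1$ there.

## 5 Conclusion

Positive dependence between potential outcomes does not make Roy selection monotonic, and it does not by itself exclude quantile or mean independence. Its form does matter for identification: regression dependence leaves the order of the quantile independence bounds unchanged, while affiliation squares it. We have not found the exact constant in theorem 5.1. We have also studied only effects for the treated. Sharp bounds on population effects would require the joint identified set for both counterfactual distributions.

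## References

Bedford, T., and I. Meilijson (1997): "A characterization of marginal distributions of (possibly dependent) lifetime variables which right censor each other," *Annals of Statistics*, 25, 1622–1645.

Cooke, R. M. (1993): "The total time on test statistic and age-dependent censoring," *Statistics & Probability Letters*, 18, 307–312.

Frandsen, B. R., and L. J. Lefgren (2021): "Partial identification of the distribution of treatment effects with an application to the Knowledge is Power Program (KIPP)," *Quantitative Economics*, 12, 143–171.

Karlin, S. (1968): *Total Positivity*, Stanford University Press.

Lindqvist, B. H., B. Støve, and H. Langseth (2006): "Modelling of dependence between critical failure and preventive maintenance: The repair alert model," *Journal of Statistical Planning and Inference*, 136, 1701–1717.

Loynes, R. M. (1962): "The stability of a queue with non-independent inter-arrival and service times," *Proceedings of the Cambridge Philosophical Society*, 58, 497–520.

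Masten, M. A., and A. Poirier (2016): "Partial independence in nonseparable models," cemmap working paper CWP26/16.

Masten, M. A., and A. Poirier (2022): "Choosing exogeneity assumptions in potential outcome models," arXiv:2205.02288.

Mourifié, I., M. Henry, and R. Méango (2020): "Sharp bounds and testability of a Roy model of STEM major choices," *Journal of Political Economy*, 128, 3220–3283.

Peterson, A. V. (1976): "Bounds for a joint distribution function with fixed sub-distribution functions: Application to competing risks," *Proceedings of the National Academy of Sciences*, 73, 11–13.

Sakaguchi, S. (2026): "The identification power of combining experimental and observational data for distributional treatment effect parameters," arXiv:2508.12206.

Slud, E. V., and L. V. Rubinstein (1983): "Dependent competing risks and summary survival curves," *Biometrika*, 70, 643–649.

## Appendix: Proofs

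### A.1 Proofs for Section 3

**Proof of theorem 1.**

(⇒) We have $D_p(y)=\mathbb P(Y_0\le y<Y_1)\ge0$. The selection rule gives $p(t)\ge S(t\mid t)$ for almost every $t$. For such $t$ and almost every $y<t$,

$$
\mathbb P(X=1,\ Y_1\le t\mid Y_0=y)\ \ge\ p(y)-S(t\mid y)\ \ge\ p(y)-S(t\mid t)\ \ge\ p(y)-p(t).
$$

The left side is also nonnegative. Integrate against $f_p$ over $(s,t)$. Since $Y=Y_1\ge Y_0$ when $X=1$, this gives (1).

(⇐) We prove both parts together, taking $\varepsilon=0$ for part 1. In that case reset $p(t)=1$ on the exceptional null set, leaving $f_p$ unchanged. Then (1) holds, with the factor $1-\varepsilon$, for all $s<t$. Transform outcomes by $F_1$. We may thus assume $I=(0,1)$, $F_1(y)=y$, and $H_p(y)\ge y$.

The construction treats outcomes as times in a priority queue. It uses the classical workload formula (see Loynes 1962).

*Step 1: Definitions.* Let $Y_0\sim f_p$ and $V\sim\mathrm{Unif}(0,1)$ be independent, and let $X=\mathbb 1(V<p(Y_0))$. Define

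$$
d^+(y,v)=\inf\{t\ge y:p(t)\le v\},\qquad d^-(y,v)=\sup\{s\le y:p(s)>v\},
$$

with $\inf\emptyset=1$ and $\sup\emptyset=0$. Both are nondecreasing in $y$. Let

$$
\psi(y,v)=\min\{(1-\varepsilon)y+\varepsilon d^+(y,v),\ H_p(y)\},\qquad \Psi=\psi(Y_0,V).
$$

Then $y\le\psi\le d^+$, and $\psi$ is strictly increasing in $y$. Hence $\Psi$ has no atoms given $V$. For $t,v\in[0,1]$ let

$$
N_v(t)=\mathbb P(X=1,\ V>v,\ \Psi\le t)-p_1t,\qquad W_v(t)=\max_{0\le s\le t}\{N_v(t)-N_v(s)\}.
$$

The function $W_v(t)$ is nonnegative, continuous in $t$, and nonincreasing in $v$. Also $W_1=0$. Since $\Psi\le H_p(Y_0)$, which is uniform given $X=1$, we have $N_0\ge0=N_0(0)$. So $W_0=N_0$, and $W_v(1)\le N_0(1)=0$.

*Step 2: $W_v(t)=0$ whenever $p(t)\le v$.* Let $s<t$, and suppose $X=1$, $V>v$, and $s<\Psi\le t$. Then $Y_0\le t$ and $d^+(Y_0,V)\le t$, so $s<(1-\varepsilon)Y_0+\varepsilon t$. Thus

$$
s':=t-\frac{t-s}{1-\varepsilon}<Y_0\le t\qquad\text{and}\qquad p(t)<V<p(Y_0).
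$$

By (1) on $(\max\{s',0\},t)$, this event has probability at most $(1-\varepsilon)p_1(t-s')=p_1(t-s)$. Hence $N_v(t)\le N_v(s)$, as required. Continuity of $W_v$ and $W_v(1)=0$ now give $W_v(d^+(y,v))=0$.

*Step 3: The structure.* Let $Y_1=\mu(Y_0,V)$, where

$$
\mu(y,v)=\begin{cases}\min\{t\ge\psi(y,v):W_v(t)=0\}&\text{if }v<p(y),\\ (1-\varepsilon)y+\varepsilon d^-(y,v)&\text{if }v\ge p(y).\end{cases}
$$

In the first case $y\le\mu\le d^+$. In the second $d^-\le\mu\le y$. So the Roy selection rule holds.

Fix $v$ and $y<y'$. We claim that $\mu(y,v)\le\mu(y',v)$. This is immediate if both points fall in the same case. If only $y'$ falls in the first case, then $\mu(y,v)\le y<y'\le\mu(y',v)$. If only $y$ does, then

$$
\mu(y,v)\le d^+(y,v)\le d^-(y',v)\le\mu(y',v).
$$

Since $V$ is independent of $Y_0$, the claim gives regression dependence.

*Step 4: The data are reproduced.* The density of $Y_0$ on $\{X=0\}$ is $(1-p)f_p=g_0$. For the treated, fix $t$ and let $\sigma_v$ be the last zero of $W_v$ in $[0,t]$. It is nondecreasing in $v$, and it attains the maximum that defines $W_v(t)$. For $v<v'$, evaluating each maximum at the other's maximizer gives

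$$
\begin{aligned}
\mathbb P(X=1,\ v<V\le v',\ \sigma_{v'}<\Psi\le t)&\le W_v(t)-W_{v'}(t)\\
&\le\mathbb P(X=1,\ v<V\le v',\ \sigma_v<\Psi\le t).
\end{aligned}
$$

Sum over a partition of $[0,1]$ and let its mesh tend to zero. Almost surely, $v\mapsto\sigma_v$ is continuous at $V$ and $\Psi\ne\sigma_V$. Dominated convergence gives

$$
N_0(t)=W_0(t)-W_1(t)=\mathbb P(X=1,\ \sigma_V<\Psi\le t)=\mathbb P(X=1,\ \Psi\le t<Y_1).
$$

Hence $\mathbb P(X=1,Y_1\le t)=\mathbb P(X=1,\Psi\le t)-N_0(t)=p_1t$.

*Step 5: Ties.* Under the conditions of part 2, almost surely $p$ is continuous at $Y_0$ and $V\ne p(Y_0)$. If $X=1$, then $d^+(Y_0,V)>Y_0$ and $H_p(Y_0)>Y_0$, so $Y_1\ge\Psi>Y_0$. If $X=0$, then $d^-(Y_0,V)<Y_0$, so $Y_1<Y_0$. ∎

The remaining proofs use a linear differential equation. Let $C<G$ be nondecreasing and right-continuous. Then $G-C$ is positive and lower semicontinuous, so $k_C$ is locally bounded. The equation

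$$
D'=k_CD-g_1\quad\text{a.e.} \tag{8}
$$

is equivalent to $(D/B_0)'=-g_1/B_0$. Since $B_0$ is increasing, $D^C$ is the only locally absolutely continuous solution that vanishes at $\overline y$. For $y<b\le\overline y$,

$$
D^C(y)=D^C(b)\,e^{-\int_y^bk_C}+\int_y^be^{-\int_y^tk_C}g_1(t)\,dt. \tag{9}
$$

Given $D^C(b)$, the right side depends on $C$ only through its values on $(y,b)$, and it is nonincreasing in those values. On $\{G>c\}$, the function $Z_c(\cdot\,;r)$ is the solution of (8) with $C\equiv c$ that equals $D^*$ at $r$.

**Proof of theorem 2.**

*Part 1.* Positivity of $f$ gives $D_p>0$. Restrict conditioning values to the full-measure set on which $\int f(y,t)\,dt$ is finite. For $y<y'$ and $s<t$, integrate the affiliation inequality over $(s,t]\times(t,\overline y)$. This yields

$$
S(t\mid y)\,S(s\mid y')\le S(s\mid y)\,S(t\mid y').
$$

Letting $s\downarrow\underline y$ shows that $S(t\mid y)\le S(t\mid y')$. For $y\le s<t$, these two inequalities give

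$$
\frac{S(t\mid y)}{p(t)}\le\frac{S(t\mid y)}{S(t\mid s)}\le\frac{S(s\mid y)}{p(s)} .
$$

For $s<y\le t$ they give $S(t\mid y)/p(t)\le1$. The cdf of $Y_0$ is $G+D_p$, so

$$
C_p(t)=G(t)+D_p(t)-\frac{D_p(t)}{p(t)}=\int_{\underline y}^t\Big(1-\frac{S(t\mid y)}{p(t)}\Big)f_p(y)\,dy .
$$

It follows that $C_p(s)\le C_p(t)$.

*Part 2.* Let $C$ be the right-continuous nondecreasing version of $C_p$. By (2), almost everywhere,

$$
C<G\qquad\text{and}\qquad pf_p=\frac{g_0D_p}{G-C}.
$$

Right-continuity gives $C\le G$ everywhere. Suppose $C(z)=G(z)$. Then $pf_p\ge g_0D_p/(G-G(z))$ to the right of $z$. This is not integrable, because $g_0(z)D_p(z)>0$ and $G$ is locally Lipschitz. Hence $C<G$ everywhere.

Now $D_p'=pf_p-g_1$, so $D_p$ solves (8). It vanishes at $\overline y$, which gives (5).

Finally, suppose $C(z)<0$. Then $k_C\le g_0/|C(z)|$ below $z$. By (9), $D_p(y)\ge e^{-1/|C(z)|}D_p(z)$ for all $y<z$. This contradicts $D_p(\underline y+)=0$. So $C\in\mathcal C$.

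*Part 3.* Take $B_x'=B_xg_x/(G-C)$ at every point, so that $f>0$. Properness means $B_x(\underline y+)=0$. Therefore

$$
\int_{\underline y}^yf(y,t)\,dt=B_0'(y)B_1(y)\varphi(y)=g_0(y),\qquad \int_{\underline y}^tf(y,t)\,dy=g_1(t).
$$

So $f$ is a probability density that reproduces the data. For $y<t$ we have $f(y,t)=B_0'(y)g_1(t)/B_0(t)$. Integrating gives $\mathbb P(Y_0\le y<Y_1)=D^C(y)$ and $pf_p=k_CD^C$. This is (5).

Since $(B_0B_1)'=B_0B_1G'/(G-C)$, the product rule gives

$$
d\varphi=-\frac{dC}{B_0B_1}\le0 .
$$

Thus $\varphi(\max\{y,t\})=\min\{\varphi(y),\varphi(t)\}$. The kernel $\min\{u,v\}$ has nonnegative minors of every order on $(0,\infty)^2$ (Karlin 1968, chapter 3). This property is preserved by a nonincreasing substitution in both arguments. It is also preserved by multiplying rows and columns by positive numbers. So $f$ is totally positive.

For the last statement, $g_x/(G-C)\ge g_x/G$, so the tail condition makes every $C\in\mathcal C$ proper. Since (5) determines $p$ from $C$, parts 1–3 give the equivalence. ∎

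The next lemma is an analog, for $C$, of MP's average value characterization. Let $w_C=k_C/B_0>0$. On any interval, $w_C$ is determined up to scale by the values of $C$ on that interval.

**Lemma 1.** For $C\in\mathcal C$,

$$
D^C(y)-D^*(y)=\frac{p_1}{p_0}B_0(y)\int_y^{\overline y}(F_1-C)\,w_C .
$$

Hence $D^C=D^*$ on $\mathcal T$ if and only if $\int_s^t(F_1-C)w_C=0$ for all $s<t$ in $\mathcal T\cup\{\overline y\}$.

*Proof.* We have $D^*=(p_1/p_0)(G-F_1)$ and $(D^*)'=(p_1/p_0)k_C(G-C)-g_1$. So every solution $D$ of (8) satisfies

$$
\Big(\frac{D-D^*}{B_0}\Big)'=-\frac{p_1}{p_0}(F_1-C)\,w_C . \tag{10}
$$

Integrate up to $\overline y$. The weight $w_C=-(1/B_0)'$ is integrable there. ∎

Let $M(y)=\int_{\underline y}^y\min\{g_0,g_1\}$. For $0<\varepsilon\le1$, the function $G-\varepsilon M$ is nonnegative and nondecreasing. Any $C\in\mathcal C$ with $G-C\le M$ near $\underline y$ is proper, because then $g_x/(G-C)\ge M'/M$.

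**Lemma 2.** Let $\mathcal T\subset I$ be nonempty and compact, with $F_1<F_0$ on $\mathcal T$.

1. For each gap other than the first, $c_J$ exists, is unique, and satisfies $F_1(a)<c_J<F_1(b)$.
2. $C^{\mathcal T}\in\mathcal C$ and $D^{C^{\mathcal T}}=\overline D$.
3. For $0<\varepsilon\le F_1(\min\mathcal T)$, let $C_\varepsilon$ equal $\min\{G-M,\varepsilon\}$ on the first gap and $C^{\mathcal T}$ elsewhere. Then $C_\varepsilon$ is a proper element of $\mathcal C$, and $D^{C_\varepsilon}=D^*$ on $\mathcal T$. As $\varepsilon\downarrow0$, $D^{C_\varepsilon}\uparrow\overline D$.

*Proof.* On $\mathcal T$ we have $D^*>0$ and $F_1<G$. The map $c\mapsto Z_c(a;b)$ is continuous and strictly decreasing on $[0,G(a))$. It tends to zero as $c\uparrow G(a)$, since $\int_a^tg_0/(G-G(a))=\infty$ for every $t>a$. By (10), $Z_c(a;b)-D^*(a)$ has the sign of $\int_a^b(F_1-c)w_c$. This integral is positive for $c\le F_1(a)$ and negative for $c\ge F_1(b)$. Part 1 follows.

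Part 1 shows that $C^{\mathcal T}$ is nondecreasing and below $G$. A point $t\in\mathcal T$ that does not begin a gap is a limit of points $t_i\downarrow t$ in $\mathcal T$. On $[t,t_i)$ we have $F_1(t)\le C^{\mathcal T}\le F_1(t_i)$. So $C^{\mathcal T}$ is right-continuous.

The integrand of lemma 1 vanishes at all but countably many points of $\mathcal T$. It integrates to zero over every gap but the first. Hence $D^{C^{\mathcal T}}=D^*$ on $\mathcal T$, and (9) gives part 2.

Part 3 follows from (9), monotone convergence, and the fact that $G-C_\varepsilon=M$ near $\underline y$. ∎

**Proof of theorem 3.**

*Part 1.* Necessity follows from $D^*=D_p\ge0$ on $\mathcal T$. For the converse, apply theorem 2.3 to $C_\varepsilon$. A constant score has $C_p=F_1$, which is strictly increasing. Since $C_\varepsilon$ is constant on the last gap, the score is not constant.

*Part 2.* Let $\tau=\mathbb E(Y\mid X=1)-\mathbb E(Y\mid X=0)$, so that $\int D^*=p_1\tau$. Mean independence says that $\mathrm{ATT}=\tau$. Without ties the ATT is positive, which proves necessity.

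Conversely, let $0<\varepsilon<\min\{\tau,1\}$ and define

$$
R(y)=\sup_{s\le y}\big[G(s)-\varepsilon\min\{M(s),g_0(s)\}\big].
$$

The bracket is continuous, positive, and tends to zero at $\underline y$. So the supremum is attained, and $R\in\mathcal C$. Also $G-R\le\varepsilon\min\{M,g_0\}$. Hence $R$ is proper and $k_R\ge1/\varepsilon$.

For $c\in(0,1]$ let $R_c=\min\{R,c\}$. This agrees with $R$ below some $y_c\in I$, so it is proper. The ATT of its structure (6) is

$$
\theta(c)=\int_I f_1(t)\int_{\underline y}^t e^{-\int_y^tk_{R_c}}\,dy\,dt .
$$

The inner integral is at most $(t-y_c)_++\varepsilon$, so $\theta(c)$ is finite. The integrand is monotone and continuous in $c$, so $\theta$ is continuous by dominated convergence. We have $\theta(1)\le\varepsilon<\tau$.

As $c\downarrow0$, $D^{R_c}$ increases to $D^C$ with $C\equiv0$. By lemma 1 this limit exceeds $D^*$ everywhere. So $\theta(c)>\tau$ for small $c$, and $\theta(c)=\tau$ for some $c$. ∎

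### A.2 Proofs for Section 4

**Proof of theorem 4.**

*Step 1: The upper bound holds.* By theorem 2, an affiliated structure satisfying $\mathcal T$-independence has $D_p=D^C$ for some $C\in\mathcal C$, with $D^C=D^*$ on $\mathcal T$. On the first gap, $C\ge0$ and (9) give $D^C\le\overline D$.

On any other gap write $c=c_J$, and consider

$$
\{D^C(y)-Z_c(y;b)\}\,e^{-\int_a^yk_c}.
$$

This function vanishes at both ends of the gap. Its derivative is $(k_C-k_c)D^Ce^{-\int_a^yk_c}$, which has the sign of $C-c$. Since $C$ is nondecreasing, the function is first nonincreasing and then nondecreasing. So it is nonpositive, and $D^C\le\overline D$. It cannot be strictly monotonic, so

$$
C(a)\le c_J\le C(b-). \tag{11}
$$

*Step 2: The lower bound holds.* We claim that $C(t)\le C^{\mathcal T}(t)$ for $t\in\mathcal T$. If $t$ begins a gap, this is (11). Otherwise take $t_i\downarrow t$ in $\mathcal T$. Lemma 1 on $(t,t_i)$ gives $C(t)\le F_1(t_i)$, and $F_1(t_i)\to C^{\mathcal T}(t)$.

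The symmetric argument gives $C(t-)\ge C^{\mathcal T}(t-)$, where at $\min\mathcal T$ we use $C\ge0$. Therefore $C\le\beta_J$ on every gap, and $C\ge\alpha_J$ on every gap but the first.

The first inequality, (9), and $D^C>0$ give $D^C\ge Z_{\beta_J}(\cdot\,;b)$. The second gives $(D^C)'\ge k_{\alpha_J}D^C-g_1$. Integrating forward from $a$ yields $D^C\ge Z_{\alpha_J}(\cdot\,;a)$.

*Step 3: The upper bound is sharp.* Apply theorem 2.3 to the functions $C_\varepsilon$ of lemma 2. Monotone convergence then also proves part 3 of the theorem.

*Step 4: The lower bound is sharp.* Fix $y$ in a gap $J$, and let $u_\varepsilon=\min\{\beta_J,G-\varepsilon M\}$. Let $U_\varepsilon(y)$ be the right side of (9) with $C=u_\varepsilon$ and terminal value $D^*(b)$. We claim that

$$
U_\varepsilon(y)\to Z_{\beta_J}(y;b)\qquad\text{as }\varepsilon\downarrow0 .
$$

If $\beta_J<G(y)$, then $u_\varepsilon=\beta_J$ on $[y,b)$ for small $\varepsilon$, and the claim follows. Otherwise, on $(y,b)$, $G-u_\varepsilon$ decreases to $(G-\beta_J)_+\le G-G(y)$. Then $\int_y^tk_{u_\varepsilon}\to\infty$ for every $t>y$, so $U_\varepsilon(y)\to0$. This proves the claim.

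If $J$ is the first gap, take $C=u_\varepsilon$ on $J$ and $C=C^{\mathcal T}$ elsewhere. This is a proper element of $\mathcal C$, because $\beta_J>0$. It satisfies $D^C=D^*$ on $\mathcal T$, and $D^C(y)=U_\varepsilon(y)\to\underline D(y)$.

For any other gap, let $\ell_\varepsilon=\max\{\alpha_J,\varepsilon\}$. For small $\varepsilon$ we have $\ell_\varepsilon\le c_J\le u_\varepsilon$ on $[a,b)$. For $z\in[a,b]$ define

$$
C=\ell_\varepsilon\ \text{ on }[a,z),\qquad C=u_\varepsilon\ \text{ on }[z,b),\qquad C=C_\varepsilon\ \text{ elsewhere}.
$$

This is a proper element of $\mathcal C$. By (9), $D^C(a)$ is continuous in $z$. It is at most $D^*(a)$ when $z=a$, and at least $D^*(a)$ when $z=b$. Choose $z$ to give equality. Then (9) shows that $D^C=D^*$ on all of $\mathcal T$.

If $y\le z$, then $D^C(y)=Z_{\ell_\varepsilon}(y;a)$. If $y\ge z$, then $D^C(y)=U_\varepsilon(y)$. Hence $\limsup_{\varepsilon\downarrow0}D^C(y)\le\underline D(y)$.

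Theorem 2.3 realizes each of these functions by a totally positive structure. This proves part 1. Part 2 follows because each $H_p$ is continuous and strictly increasing. Indeed, some structure has $H_p^{-1}(q)>y$ if and only if $\underline H(y)<q$, and some structure has $H_p^{-1}(q)<y$ if and only if $\overline H(y)>q$. ∎

**Proof of theorem 5.** Transform outcomes by $F_0$. Then $I=(0,1)$, $F_0(y)=y$, and $F_1$ is continuously differentiable. Its derivative at $q$ is $\rho=f_1(y_q)/f_0(y_q)$. Returning to the original scale multiplies widths by $(1+o(1))/f_0(y_q)$.

If $\delta_n=0$, the widths are zero. Otherwise let $(a,b)$, of length $1/n$, be the gap that contains $q$.

*Part 1.* Let

$$
\lambda=\inf_{0<s<q}\frac{F_1(q)-F_1(s)}{q-s},\qquad \eta=\frac{\lambda}{4} .
$$

The ratio is continuous and positive, with positive limits at both ends. Also $\lambda\le F_1(q)/q$. So $0<\lambda<1$. Define

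$$
h(y)=\begin{cases}1+\eta\delta_n/(q-a)&\text{if }a<y<q,\\ 1-\eta\delta_n/(b-q)&\text{if }q\le y<b,\\ 1&\text{otherwise,}\end{cases}\qquad p=\frac{p_1h}{p_0+p_1h}.
$$

This is a candidate score, with $f_p=p_0+p_1h$ and $H_p'=h$. We have $H_p(y)\ge y>F_1(y)$ everywhere, and $H_p(y)=y$ outside $(a,b)$. So $D_p>0$, and $\mathcal T_n$-independence holds.

The score is nondecreasing on $(0,q)$ and on $[q,1)$. The integrand in (1) therefore vanishes unless $y<q\le t$. In that case $f_p(y)\ge1$ and $p(t)\ge p_1(1-\eta)$, so

$$
\{p(y)-p(t)\}f_p(y)\le p_1(1+\eta)-p_1(1-\eta)=2p_1\eta .
$$

For $s<q\le t$, the left side of (1) is thus at most

$$
2p_1\eta\,(q-s)\le\tfrac12\,p_1\{F_1(t)-F_1(s)\}.
$$

Theorem 1.2 gives a tie-free regression dependent structure with this score. Since $H_p(q)=q+\eta\delta_n$ and $h\le2$, it has $H_p^{-1}(q)\le q-\eta\delta_n/2$.

Theorem 1.2 also applies to the constant score, for which $H_p^{-1}(q)=q$. The width on this scale is therefore at least $\eta\delta_n/2$.

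*Part 2.* Let $J$ be $(a,b)$ or one of its two neighbors. Let $m_J$ be its midpoint, let $r$ be either of its endpoints, and write $c=c_J$. All estimates below are uniform over points within $3/n$ of $q$.

By lemma 2, $c-F_1(t)=O(1/n)$. Since $G(q)-F_1(q)=p_0\{q-F_1(q)\}$, it follows that $k_c\to1/\{q-F_1(q)\}$. Equation (10) then gives

$$
\begin{aligned}
\frac{Z_c(y;r)-D^*(y)}{p_1}&=\frac1{p_0}\int_r^y\{c-F_1(t)\}\,k_c(t)\,e^{\int_t^yk_c}\,dt\\
&=\frac{1}{p_0\{q-F_1(q)\}}\int_r^y\{c-F_1(t)\}\,dt+o(n^{-2}).
\end{aligned}
$$

The left side is zero when $y$ is the other endpoint of $J$. So $c=F_1(m_J)+o(1/n)$, and

$$
\frac{Z_c(y;r)-D^*(y)}{p_1}=\gamma\int_r^y(m_J-t)\,dt+o(n^{-2}),\qquad \gamma=\frac{\rho}{p_0\{q-F_1(q)\}} .
$$

Write $y=a+\vartheta/n$ with $\vartheta\in[0,1]$. Applying this expansion to the three gaps yields, uniformly in $\vartheta$,

$$
\begin{aligned}
\overline H(y)&=y+\frac{\gamma}{2n^2}\,\vartheta(1-\vartheta)+o(n^{-2}),\\
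\underline H(y)&=y-\frac{\gamma}{2n^2}\min\{\vartheta(1+\vartheta),\ (1-\vartheta)(2-\vartheta)\}+o(n^{-2}).
\end{aligned}
$$

Their difference is $\gamma\min\{\vartheta,1-\vartheta\}/n^2+o(n^{-2})$.

The two extreme values of $H_p^{-1}(q)$ given by theorem 4 lie in $[a,b]$. By these expansions, they lie within $O(n^{-2})$ of $q$. Over that distance $\vartheta$ changes by only $O(1/n)$. The extreme values are therefore

$$
q-\{\overline H(q)-q\}+o(n^{-2})\qquad\text{and}\qquad q-\{\underline H(q)-q\}+o(n^{-2}).
$$

At $y=q$ we have $\min\{\vartheta,1-\vartheta\}=n\delta_n$. So the width is $\gamma\delta_n/n+o(n^{-2})$, for both affiliated and totally positive structures. Dividing by $f_0(y_q)$ gives the stated constant. ∎
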